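# Exploitation and Apprenticeship Learning: Tight Bounds on the Number of Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning with unknown dynamics when a teacher's demonstrations are available. Abbeel and Ng (2005) showed that a learner can match the teacher without exploring, by repeatedly refitting a model and running the best policy for it. Existing guarantees for this approach need a number of demonstrations that grows polynomially with the number of actions and with the horizon. We remove both polynomial dependences without changing the algorithm. With returns scaled to $[0,1]$, coming within $\epsilon$ of a stationary, possibly randomized teacher takes $O(|S|\epsilon^{-2}\log(|S|/\epsilon))$ demonstrations. For an arbitrary teacher it takes $\tilde O(|S|\min\{|\mathcal A|,H,1/\epsilon\}/\epsilon^2)$. Both bounds are tight for this algorithm up to a logarithmic factor. We also reduce the number of iterations to $\tilde O(|S||\mathcal A|)$, and give bounds for linearly parameterized systems that are logarithmic in the horizon. The main proofs show that the learned model always contains some good policy, even when it misjudges the teacher's.

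## 1. Introduction

To control a Markov decision process (MDP) with unknown dynamics, a learner must collect data on the transitions that matter. Algorithms such as $E^3$ (Kearns & Singh, 2002) do so by steering toward poorly modeled states, which can be dangerous on a physical system. Abbeel and Ng (2005) proposed to start from a teacher's demonstrations and afterwards run only *exploitation policies*, meaning policies that are near-optimal for the current model. Their main theorem says that polynomially many demonstrations and trials suffice to match the teacher.

Demonstrations are often the scarce resource, so we ask how many this algorithm really needs. The original analysis collects enough of them to keep the model accurate wherever the teacher goes. For a teacher who randomizes over many actions, this means seeing each action many times. We show that much less is needed. Even if no action is demonstrated twice, some demonstrated actions keep favorable estimates however much data is added later. These actions can be assembled into a policy whose utility in the model is nearly the teacher's true utility.

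The table gives the resulting bounds for finite MDPs. Here $H$ is the horizon, returns are scaled to $[0,1]$, and logarithmic factors are omitted.

| | Demonstrations | Iterations | Learner's trials |
|---|---|---|---|
| Abbeel & Ng (2005) | $\lvert S\rvert^3\lvert\mathcal A\rvert H^2/\epsilon^3$ | $\lvert S\rvert^3\lvert\mathcal A\rvert H^2/\epsilon^3$ | $\lvert S\rvert^3\lvert\mathcal A\rvert H^2/\epsilon^5$ |
| Ross & Bagnell (2012) | $\lvert S\rvert^2\lvert\mathcal A\rvert H^2/\epsilon^2$ | $\lvert S\rvert^2\lvert\mathcal A\rvert H^2/\epsilon^2$ | $\lvert S\rvert^2\lvert\mathcal A\rvert H^2/\epsilon^2$ |
| Here, stationary teacher | $\lvert S\rvert/\epsilon^2$ | $\lvert S\rvert\lvert\mathcal A\rvert$ | $\lvert S\rvert^2\lvert\mathcal A\rvert/\epsilon^2$ |
| Here, any teacher | $\lvert S\rvert\min\{\lvert\mathcal A\rvert,H,1/\epsilon\}/\epsilon^2$ | $\lvert S\rvert\lvert\mathcal A\rvert$ | $\lvert S\rvert^2\lvert\mathcal A\rvert/\epsilon^2$ |

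The closest later work is that of Ross and Bagnell (2012), who reduce the problem to no-regret learning and also allow misspecified models. Their setting is discounted, and the table takes $H$ to be the effective horizon. They record one transition per rollout, so counting transitions would narrow the gap by one factor of $H$. Vemula et al. (2023) weaken the planning requirement. Song et al. (2023) and Tan, Fan and Wei (2025) give model-free algorithms that use offline data in place of optimism. Specialized to general finite MDPs, these guarantees remain polynomial in $|\mathcal A|$ and $H$.

A different approach is to copy the teacher's actions. This needs $\tilde O(|S|H/\epsilon)$ demonstrations (Rajaraman et al., 2020). Foster, Block and Misra (2024) remove the horizon, with a bound that scales with $|S||\mathcal A|$ for randomized stationary teachers. Copying can have a better dependence on $\epsilon$ than ours, and our lower bounds concern only the exploitation algorithm. However, our guarantee persists when good demonstrations are mixed with bad ones. We show that no method that learns from demonstrations alone can then avoid a dependence on $|\mathcal A|$.

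Our proofs draw on several earlier ideas. Bayati et al. (2020) used a ruin inequality to show that, in a Bayesian bandit with many arms, some arm's running mean stays high forever. Lemma 6 develops this idea for arbitrary MDPs and dependent data. Our penalized values resemble those of pessimistic offline learning (Rashidinejad et al., 2021), though we use them only in the analysis. We also use a randomized horizon as in Carr (1998), the triangulation of Kuhn (1960), and the kernel of Korovkin (1960). The lower bound builds on the known failure of greedy bandit algorithms after an unlucky warm start (e.g., Kannan et al., 2018).

The demonstration bounds for finite MDPs are the main contribution. The iteration bound and the linearly parameterized case use established tools: Hellinger simulation bounds (Foster, Han, Qian & Rakhlin, 2024; Wang et al., 2025) and determinant potentials (Abbasi-Yadkori et al., 2011; Kakade et al., 2020). We do not claim that those bounds are optimal. In particular, algorithms that explore need only $\tilde O(|S||\mathcal A|/\epsilon^2)$ trials for small $\epsilon$ (Zhang, Ji & Du, 2021).

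## 2. Preliminaries

An MDP $M$ has states $S$, actions $\mathcal A$, transition distributions $P_{sa}$, a horizon $H\ge1$, an initial distribution, and a reward $R:S\to[0,R_{\max}]$. A *trial* visits $s_0,\dots,s_H$. We write

$$r=\frac{R}{(H+1)R_{\max}},\qquad G_t=\sum_{i=0}^t r(s_i),\qquad G=G_H\in[0,1].$$

The utility of a policy is $U_M(\pi)=\mathrm E[G\mid\pi,M]$, and $U_M^*=\sup_\pi U_M(\pi)$. Our accuracy $\epsilon$ corresponds to $\alpha=\epsilon(H+1)R_{\max}$ in Abbeel and Ng (2005).

Policies may depend on time and history. A policy is *stationary* if its action distribution depends only on the current state. We write $Pf$ for the mean of a function $f$ under $P$, and $h(P,Q)=1-\int\sqrt{dP\,dQ}$ for the squared Hellinger distance.

The first lemma turns transition errors into utility errors with no additional factor of $H$.

**Lemma 1** (Simulation Lemma). *Let $\hat M$ differ from $M$ only in its transitions $\hat P$. Suppose $G$ has variance at most $v$ under $\pi$ in $M$, and let*

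$$\beta=\mathrm E\Big[\min\Big\{1,\sum_{t<H}h(P_{s_ta_t},\hat P_{s_ta_t})\Big\}\,\Big|\,\pi,M\Big].$$

*Then $|U_M(\pi)-U_{\hat M}(\pi)|\le14\sqrt{v\beta}+48\beta$. This is at most $\epsilon/8$ when $\beta\le2^{-14}\epsilon^2/(v+\epsilon)$.*

The second says that errors which are likely to occur are also observed.

**Lemma 2.** *For adapted $Y_1,\dots,Y_n\in[0,1]$, with probability at least $1-\delta$,*

$$\sum_j\mathrm E[Y_j\mid\text{past}]\le2\sum_jY_j+2\log\tfrac1\delta .$$

Both are proved in Appendix A.

## 3. Problem description

The learner knows everything about $M$ except its transitions. We treat the two classes of Abbeel and Ng (2005).

- **Discrete dynamics.** $S$ and $\mathcal A$ are finite. We allow each state to have its own nonempty set of available actions.
- **Linearly parameterized dynamics.** $s_{t+1}=A\phi(s_t)+Ba_t+w_t$, where $s_t,\phi(s_t)\in\mathbb R^{n_S}$ and $a_t\in\mathbb R^{n_{\mathcal A}}$. We assume $\|\phi(s)\|_2,\|a\|_2\le1$, and the $w_t$ are IID $\mathcal N(0,\sigma^2I)$. The matrices $A,B$ are unknown. Let $d=n_S+n_{\mathcal A}$.

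The teacher $\pi_T$ is any policy, and the demonstrations are independent trials of it. Let $v\le1/4$ bound the variance of its return $G$. One can always take $v=1/4$.

In the discrete case, a *rule* $u$ consists of a state $s_u$ and an action distribution $\mu_u$. The teacher *has $K$ rules* if there is a set $\mathcal U$ of $K$ rules with the following property. At each time $t$, the teacher selects some $u_t\in\mathcal U$ with $s_{u_t}=s_t$, using the history and private randomness in any way, and then draws $a_t\sim\mu_{u_t}$. A stationary teacher has $K=|S|$ rules. Every teacher has $K\le|S||\mathcal A|$ rules, one for each state-action pair.

## 4. Algorithm

We analyze the algorithm of Abbeel and Ng (2005), which has parameters $N_T$ and $k_1$.

1. Record $N_T$ demonstrations, and let $\hat U_T$ be their average return. Set $i=1$.
2. Fit a model $\hat M^{(i)}$ to all transitions recorded so far.
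3. Choose $\pi^{(i)}$ with $U_{\hat M^{(i)}}(\pi^{(i)})\ge U^*_{\hat M^{(i)}}-\epsilon/8$.
4. Record $k_1$ trials of $\pi^{(i)}$ in $M$, and let $\hat U_i$ be their average return.
5. If $\hat U_i\ge\hat U_T-\epsilon/2$, return $\pi^{(i)}$. Otherwise increase $i$ and go to step 2.

For discrete dynamics, step 2 uses empirical frequencies and assigns arbitrary distributions to unvisited pairs. Step 3 can then be done exactly by backward induction. For linearly parameterized dynamics, step 2 minimizes

$$\sum\|s'-A\phi(s)-Ba\|_2^2+\kappa^{-2}\|[A\;B]\|_{\mathrm F}^2$$

over $A,B$, where the sum runs over the recorded transitions $(s,a,s')$.

## 5. Main theorem

For a budget of $N$ iterations, let $T=H(N_T+Nk_1)$ be the total number of transitions. For discrete dynamics and a teacher with $K$ rules, define

$$\Phi=|S||\mathcal A|\log(1+T),\qquad L=|S|+\log\frac{|S||\mathcal A|T}{\delta},$$

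$$\mathcal D=\min\Big\{K\log\frac{2K}\epsilon,\ \ |S|\min\Big\{H,\frac1\epsilon\Big\}\log\frac{2H}\epsilon\Big\}+\log\frac1\delta .$$

For linearly parameterized dynamics, define

$$\Phi=d\log(2+2\kappa^2T),\qquad L=\Phi+\log\frac1\delta+\frac{\|[A\;B]\|_{\rm op}^2}{\kappa^2\sigma^2},\qquad \mathcal D=L\Big(\Phi+\log\frac1\delta\Big).$$

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for both classes, all $\epsilon\in(0,1]$ and all $\delta\in(0,1/2]$. Suppose that*

$$N_T\ge C\,\frac{v+\epsilon}{\epsilon^2}\,\mathcal D,\qquad k_1\ge\frac C{\epsilon^2}\log\frac N\delta,\qquad N\ge C\Phi\Big(1+\frac L{k_1\epsilon^2}\Big).\tag{1}$$

*Then, with probability at least $1-\delta$, the algorithm stops within $N$ iterations and returns a policy $\pi$ with $U_M(\pi)\ge U_M(\pi_T)-\epsilon$.*

The conditions involve $T$ only through logarithms, so they can be met together. Taking $k_1$ of order $L/\epsilon^2$, up to logarithms, gives the table in Section 1. For a stationary teacher in a finite MDP, it suffices to have

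$$N_T=O\Big(\frac{v+\epsilon}{\epsilon^2}\Big(|S|\log\frac{2|S|}\epsilon+\log\frac1\delta\Big)\Big),$$

which contains neither $|\mathcal A|$ nor $H$. In the linearly parameterized case with $\kappa\ge\|[A\;B]\|_{\rm op}/\sigma$, we get $\tilde O(d)$ iterations and $\tilde O(d^2/\epsilon^2)$ demonstrations and trials.

The discrete demonstration bounds have a converse.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds. Let $|S|\ge4$, $H\ge1$, $v\in(0,1/4]$, $0<\epsilon\le cv$ and $0<\delta\le c$. Let $\nu=1$, or let $\nu$ be an integer with $2\le\nu\le c\min\{H,1/\epsilon\}$ and assume $|S|\ge4H$. Suppose that*

$$3\le N_T\le c\,\frac v{\epsilon^2}\Big(|S|\nu+\log\frac1\delta\Big).$$

*Then there are an MDP and a teacher with these properties.*

- *The MDP has horizon $H$, at most $|S|$ states and at most $\nu+1$ actions.*
- *The teacher has return variance at most $v$ and at most $|S|\nu$ rules. It is stationary if $\nu=1$.*
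- *Suppose step 3 uses backward induction. For every $k_1$ and every treatment of unvisited pairs, with probability greater than $\delta$, all policies the algorithm ever runs have utility at most $U_M(\pi_T)-3\epsilon$.*

Thus, for $\epsilon\le cv$, the stationary bound is tight up to a factor $O(\log(|S|/\epsilon))$ at every horizon. When $|S|\ge4H$, time-dependent teachers require the extra factor $\min\{|\mathcal A|,H,1/\epsilon\}$. Theorem 4 is proved in Appendix B.

To prove Theorem 3, we let the algorithm run for $N$ iterations without stopping. We show that two facts hold with probability $1-O(\delta)$.

1. Every model contains a good policy: $U^*_{\hat M^{(i)}}\ge U_M(\pi_T)-\epsilon/8$ for all $i\le N$.
2. Some model does not overrate its chosen policy: $U_{\hat M^{(i)}}(\pi^{(i)})\le U_M(\pi^{(i)})+\epsilon/8$ for some $i\le N$.

These facts imply the theorem. By (1) and the Bernstein and Hoeffding inequalities, $\hat U_T,\hat U_1,\dots,\hat U_N$ are all within $\epsilon/16$ of the utilities they estimate, with probability $1-O(\delta)$. The policy in Fact 2 has utility at least $U_M(\pi_T)-3\epsilon/8$, so it passes step 5. Any policy that passes has utility at least $U_M(\pi_T)-5\epsilon/8$. Finally, dividing $\delta$ by a constant changes only $C$.

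Fact 2 has one proof for both classes. Given features $z=z(s,a)$, let $V_i=I+\sum zz^\top$, summed over the transitions recorded before iteration $i$.

**Lemma 5.** *Suppose that $\log\det V_{N+1}\le\Phi$ and that, with probability at least $1-\delta$,*

$$h(P_{sa},\hat P^{(i)}_{sa})\le6L\,z^\top V_i^{-1}z\quad\text{for all }(s,a)\text{ and all }i\le N.\tag{2}$$

*Then under (1), Fact 2 holds with probability at least $1-2\delta$.*

The proof is in Appendix B. It remains to establish Fact 1 and Eqn. (2) for each class.

## 6. Discrete state space systems

### 6.1. Preliminaries

Give each pair $(s,a)$ an independent infinite list of IID draws from $P_{sa}$, and let its $k$th visit read the $k$th entry. This leaves the law of the process unchanged. Let $m_{sa}$ be the number of entries read by the demonstrations, and let $\hat P^k_{sa}$ be the empirical distribution of the first $k$ entries. Given the demonstrations, including the rules selected, the unread entries are independent and have their original distributions.

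Call a model *admissible* if every pair with $m_{sa}\ge1$ has transition distribution $\hat P_{sa}^k$ for some $k\ge m_{sa}$. The index $k$ may differ between pairs and may depend on all the lists. Every $\hat M^{(i)}$ is admissible, and we prove Fact 1 for all admissible models at once.

For a rule $u$, let $P_u=\sum_a\mu_u(a)P_{s_ua}$. Given $f:S\to(0,\infty)$ and $b_u\in[0,\infty)$, say that $u$ *fails the test* $(f,b_u)$ if, for every action $a$ with $m_{s_ua}\ge1$, there is a $k\ge m_{s_ua}$ with

$$\hat P^k_{s_ua}\log f\ \ge\ b_u+\log P_uf .$$

Our functions $f$ will be large at undesirable states. Failure then means that every demonstrated action can be made to look bad. Lowering $b_u$ preserves failure.

For a vector of *penalties* $b\in[0,\infty]^{\mathcal U}$, define along one demonstration

$$\Sigma_t=\sum_{i<t}b_{u_i},\qquad\psi(b)=1-\mathrm E\,e^{-\Sigma_H}.$$

The next lemma is the reason that the number of actions drops out.

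**Lemma 6.** *Fix $I\subseteq\mathcal U$ and tests $(f_u,b_u)$ for $u\in I$. Set $b_u=0$ outside $I$. The probability that every $u\in I$ fails its test is at most $e^{-N_T\psi(b)/2}$.*

*Proof.* For $u\in I$, let $\xi_u=e^{-b_u}f_u/P_uf_u$. For each pair $(s,a)$, let $\xi_{sa}$ minimize $P_{sa}\xi$ among the constant function $1$ and the functions $\xi_u$ with $u\in I$ and $s_u=s$. Then

$$P_{sa}\xi_{sa}\le1,\qquad\sum_a\mu_u(a)P_{s_ua}\xi_{s_ua}\le e^{-b_u}\quad\text{for all }u\in\mathcal U.\tag{3}$$

The second inequality follows by comparing with $\xi_u$ if $u\in I$, and with $1$ otherwise.

Let $\Sigma$ be the sum of $b_{u_t}$, and $\Pi$ the product of $\xi_{s_ta_t}(s_{t+1})$, over all steps of all demonstrations. By (3), each factor $e^{b_{u_t}}\xi_{s_ta_t}(s_{t+1})$ has conditional mean at most one. Hence $\mathrm E[e^\Sigma\Pi]\le1$.

Let $F$ be the event that all the tests fail. Let $\Pi_{sa}(k)$ be the product of $\xi_{sa}$ over the first $k$ entries of the list of $(s,a)$. On $F$, every pair has $\Pi_{sa}(k)\ge1$ for some $k\ge m_{sa}$. This is trivial if $m_{sa}=0$ or $\xi_{sa}\equiv1$, and otherwise follows from the definition of failure.

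Given the demonstrations, the sequences $(\Pi_{sa}(k))_{k\ge m_{sa}}$ are independent nonnegative supermartingales, by (3). The maximal inequality for such sequences gives

$$\Pr(F\mid\text{demonstrations})\le\prod_{s,a}\Pi_{sa}(m_{sa})=\Pi .$$

So $\mathrm E[e^\Sigma\mathbf 1_F]\le1$. By Cauchy–Schwarz,

$$\Pr(F)^2\le\mathrm E[e^\Sigma\mathbf 1_F]\,\mathrm E[e^{-\Sigma}]\le(1-\psi(b))^{N_T}.\qquad\square$$

The second lemma shows that penalties with small $\psi(b)$ cost little utility. Along a demonstration, let $\mathcal F_t$ contain the history up to the selection of $u_t$. It may also contain auxiliary randomness that is independent of the demonstration.

**Lemma 7.** *Let $\lambda\in(0,1]$, let $X_t\ge0$ be bounded and adapted, and let $\vartheta$ be a stopping time. Put $E_t=\exp(\Sigma_t-\lambda G_t-\lambda X_t)$. Suppose $\mathrm E[E_{t+1}\mid\mathcal F_t]\ge E_t$ whenever $t<\min\{H,\vartheta\}$ and $\Sigma_{t+1}<\infty$. Then*

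$$\mathrm E[G_0+X_0]\ge U_M(\pi_T)-\lambda v-\frac{15\psi(b)}\lambda-\frac{3\,\mathrm E(H-\vartheta)_+}H .$$

### 6.2. Every model contains a good policy

**Theorem 8.** *Suppose the teacher has $K$ rules and*

$$N_T\ge480\,\frac{v+\epsilon}{\epsilon^2}\Big(4K\log\frac{20K}\epsilon+\log\frac1\delta\Big).$$

*Then with probability at least $1-\delta$, every admissible model satisfies $U^*_{\hat M}\ge U_M(\pi_T)-\epsilon$.*

The proof attaches a value function to each penalty vector. If no rule fails the associated tests, this value is nearly attainable in every admissible model. Changing one penalty changes all the tests, so we choose the penalties by a fixed-point argument. At the fixed point, every penalized rule fails a nearby test, and Lemma 6 then forces $\psi$ to be small.

**Theorem 9.** *The conclusion of Theorem 8 holds for an arbitrary teacher if*

$$N_T\ge480\,\frac{v+\epsilon}{\epsilon^2}\Big(2|S|\min\Big\{H,\Big\lceil\frac{32}\epsilon\Big\rceil\Big\}\log\frac{72H}\epsilon+\log\frac1\delta\Big).$$

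Here we use the model's optimal value function, which certifies an upper bound on the utility of all policies. Averaging it over time shifts nearly preserves the Bellman inequalities. A suitable average has only $O(|S|/\epsilon)$ parameters, so Lemma 6 can rule out all certificates of low utility at once.

Lemma 7 and both theorems are proved in Appendix C.

### 6.3. Proof of Theorem 3 for discrete dynamics

*Proof.* Theorems 8 and 9, applied with $\epsilon/8$, give Fact 1.

For Fact 2, let $z(s,a)$ be the indicator vector of the pair. Then $\log\det V_{N+1}\le\Phi$, and $z^\top V_i^{-1}z=1/(1+k)$ for a pair visited $k$ times. Agrawal (2020) proves that the empirical distribution of $k$ IID draws from a distribution $P$ on $|S|$ points satisfies

$$\mathrm E\exp\big(t\,\mathrm{KL}(\hat P^k\|P)\big)\le(1-t/k)^{-(|S|-1)}\qquad(0\le t<k).$$

Take $t=k/2$ and use $2h\le\mathrm{KL}$. Markov's inequality and a union bound show that, with probability at least $1-\delta$, we have $h(P_{sa},\hat P_{sa}^k)\le L/k$ for all pairs and all $1\le k\le T$. Since $h\le1$ for unvisited pairs, (2) holds and Lemma 5 applies. □

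### 6.4. Demonstrations of mixed quality

Abbeel and Ng (2005) note that their argument tolerates additional bad demonstrations. Our bounds do as well.

**Corollary 10.** *In the discrete case, mix the $N_T$ demonstrations, without labels, with any number of independent trials of other policies. Include these trials in $T$. Run $N$ iterations and return the policy with the largest $\hat U_i$. Under (1), its utility is at least $U_M(\pi_T)-\epsilon$ with probability at least $1-\delta$.*

*Proof.* Empirical frequencies ignore the order of the data. We may therefore let the teacher's trials read the lists first, so that every model is admissible. Facts 1 and 2 hold as before, and selecting by $\hat U_i$ loses at most $\epsilon/8$. □

The learner's own trials are essential for this guarantee, as the next result shows (Appendix C).

**Proposition 11.** *For every $n$ and every method that maps $n$ demonstrations to a policy without further trials, there are an MDP with three states, $H=1$ and $16n^2$ actions, and two stationary teachers, with the following property. If a hidden fair coin chooses the teacher for each demonstration, the method's expected utility is more than $1/20$ below that of the better teacher.*

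## 7. Linearly parameterized dynamical systems

Let $z(s,a)=\kappa(\phi(s),a)\in\mathbb R^d$. Since $\|z\|_2^2\le2\kappa^2$, we have $\log\det V_{N+1}\le\Phi$. Appendix D proves the following two lemmas.

**Lemma 12.** *Eqn. (2) holds with probability at least $1-\delta$.*

**Lemma 13.** *Let $g(V)=\mathrm E\min\{1,\sum_{t<H}z_t^\top V^{-1}z_t\}$, where the expectation is over a fresh demonstration. With probability at least $1-\delta$, all $i$ satisfy $g(V_i)\le(4\Phi+2\log\frac1\delta)/N_T$.*

*Proof of Theorem 3 for linearly parameterized dynamics.* Lemmas 5 and 12 give Fact 2. By (2) and $6L\ge1$, the quantity $\beta$ of Lemma 1, for $\pi_T$ and $\hat M^{(i)}$, is at most $6Lg(V_i)$. By Lemma 13 and (1), this is at most $2^{-14}\epsilon^2/(v+\epsilon)$. Hence $U_{\hat M^{(i)}}(\pi_T)\ge U_M(\pi_T)-\epsilon/8$, which gives Fact 1. □

This argument evaluates the teacher's own policy. With indicator features it therefore also covers discrete planners that search only a restricted class containing $\pi_T$, such as the stationary policies. For such planners it gives $N_T=\tilde O(|S|^2|\mathcal A|(v+\epsilon)/\epsilon^2)$.

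## A. Proofs for Section 2

### A.1. Proof of Lemma 1

All expectations are under $\pi$ in $M$. Let $h_t=h(P_{s_ta_t},\hat P_{s_ta_t})$. Let $\Lambda_t$ be the product of the first $t$ likelihood ratios $d\hat P/dP$, taking the absolutely continuous part of $\hat P$. Then $\Lambda_t$ is a supermartingale. Given the history through $a_t$, the mean of $\sqrt{\Lambda_{t+1}}$ is $(1-h_t)\sqrt{\Lambda_t}$.

Let $\tau$ be the first $t<H$ with $h_0+\dots+h_t>1/2$, or $H$ if there is none. Put $\Gamma=\prod_{t<\tau}(1-h_t)$, so that $\Gamma\ge1-\sum_{t<\tau}h_t\ge1/2$. Optional stopping gives $\mathrm E[\sqrt{\Lambda_\tau}/\Gamma]=1$.

Let $X=1/\Gamma-\mathbf 1\{\tau=H\}\in[0,2]$. Then

$$X\le2\sum_{t<\tau}h_t+\mathbf 1\{\tau<H\}\le4\min\Big\{1,\sum_{t<H}h_t\Big\}.$$

Define $g=1-\mathrm E[\sqrt{\Lambda_\tau}\,\mathbf 1\{\tau=H\}]=\mathrm E[\sqrt{\Lambda_\tau}X]$. We have $\mathrm E(\sqrt{\Lambda_\tau}-1)^2\le2g$, so Cauchy–Schwarz gives

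$$g\le\mathrm EX+\sqrt{2g\,\mathrm EX^2}\le\mathrm EX+g/2+\mathrm EX^2\le g/2+3\,\mathrm EX.$$

Thus $g\le24\beta$. The two trajectory densities $p,\hat p$ therefore satisfy

$$\int(\sqrt{\hat p}-\sqrt p)^2=2-2\,\mathrm E\sqrt{\Lambda_H}\le2g\le48\beta .$$

Now integrate $G-U_M(\pi)$ against $\hat p-p=2\sqrt p(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2$. By Cauchy–Schwarz, the utilities differ by at most $2\sqrt{48v\beta}+48\beta$. □

### A.2. Proof of Lemma 2

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{j\le k}(\frac12\mathrm E[Y_j\mid\text{past}]-Y_j)$ is a supermartingale. Apply Markov's inequality. □

## B. Proofs for Section 5

### B.1. Proof of Theorem 4

We use the reverse Chernoff bound of Klein and Young (2015). If $\hat p$ is the mean of $k$ IID Bernoulli($p$) variables, $p,\rho\in(0,1/2]$, and $\rho^2pk\ge3$, then $\Pr(\hat p\le(1-\rho)p)\ge e^{-9\rho^2pk}$. It follows that for every $k\ge1$,

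$$\Pr(\hat p\le(1-\rho)p)\ge e^{-27-9\rho^2pk}.\tag{4}$$

Indeed, if $\rho^2pk<3$ and $pk\ge12$, increase $\rho$ to $\sqrt{3/(pk)}$. If $pk<12$, use $\Pr(\hat p=0)\ge e^{-2pk}$.

**The MDP.** Let $R_{\max}=1$ and set

$$p=v,\qquad\zeta=\frac{e^{-36}}8,\qquad\rho=\frac{64\epsilon}{\zeta v},\qquad\Delta=\frac{\rho pH}4=\frac{16\epsilon H}\zeta,\qquad w=\lceil2\Delta\rceil .$$

For small $c$ we have $\rho\le1/2$, and also $\nu w\le H/2$ when $\nu\ge2$. Positive integers $m\le|S|/4$ and $\nu'\le\nu$ are chosen below. For $1\le j\le\nu'$, put $\tau_j=H-(j-1)w>H/2$.

There are $m$ *decision states*, each with reward $1/2$ and actions $0,\dots,\nu'$. Every other state has one action. Action $0$ leads to an absorbing state with reward $(1+p)/2$. Action $i\ge1$ leads with probability $p$ to an absorbing *jackpot* with reward $1$, and otherwise to entrance $i$ of a deterministic *track*.

- If $\nu'=1$, the track is one absorbing state with reward $1/2+\Delta/H$. It serves as both the entrance and the *peak*.
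- If $\nu'\ge2$, the track is a path numbered $-H+1,\dots,w+1$, whose last state is absorbing. The reward is $1/2+\Delta/w$ on $-w+1,\dots,0$, is $1/2-\Delta/w$ on $1,\dots,w$, and is $1/2$ elsewhere. The peak is state $0$, and entrance $i$ is state $1-\tau_i$.

In both cases, the first $\tau_j$ states from entrance $i$ have total reward $\tau_j/2+\Delta\mathbf 1\{i=j\}$. So at a decision state with $\tau_j$ transitions left, every action is worth $(1+p)\tau_j/2$, except that action $j$ is worth $(1-p)\Delta$ more.

With probability $1/2$, a trial starts at the peak. Otherwise $j$ is uniform on $\{1,\dots,\nu'\}$, and the trial reaches a uniformly random decision state at time $(j-1)w$. It does so by starting at the appropriate point of a delay line of $(\nu'-1)w$ states with reward $1/2$, or at the decision state itself if $j=1$. There are $3$ non-decision states if $\nu'=1$, and at most $3H$ otherwise. The total is therefore at most $|S|$.

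**The teacher.** With $\tau_j$ transitions left, the teacher takes action $j$ with probability $1-\zeta$ and action $0$ otherwise. It has at most $|S|\nu$ rules and is stationary if $\nu'=1$. Unless the jackpot is reached, $|G-1/2|\le p/2$. So the variance of $G$ is at most $p/4+p^2/4\le v$.

**Traps.** Consider a decision state $x$ and an action $i\ge1$. Call $(x,i)$ *covered* if the demonstrations include $(x,i)$, include $(x,0)$, and include a trial started at the peak. Call it *trapped* if, in addition, its jackpot frequency satisfies $\hat p\le(1-\rho)p$.

For a trapped pair, all deterministic transitions needed to evaluate action $0$ and the track from entrance $i$ have been observed. At each possible arrival time, the model's value for action $i$ is therefore at most

$$(1+\hat p)\tau_j/2+\Delta<(1+p)\tau_j/2 .$$

The right side is the model's value for action $0$. By induction over iterations, $(x,i)$ is never tried again.

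Let $f$ be the fraction of the $m\nu'$ pairs that are trapped, and let $\Lambda=\frac{(1-p)\Delta}{2(H+1)}\ge3\epsilon/\zeta$. Relative to the optimal policy, the teacher loses $\zeta\Lambda$, while every $\pi^{(i)}$ loses at least $f\Lambda$. It suffices to show that $\Pr(f\ge2\zeta)>\delta$.

Put $\chi=\rho^2pN_T$. For small $c$, the hypothesis gives $\chi\le(|S|\nu+\log\frac1\delta)/40$.

**Case 1: $\chi\le\frac1{18}\log\frac1\delta$.** Take $m=\nu'=1$. The first three demonstrations cover the only pair with probability at least $\zeta/16$. Given the starts and the teacher's decisions, the jackpot outcomes are IID. By (4),

$$\Pr(f=1)\ge(\zeta/16)e^{-27}\sqrt\delta,$$

which exceeds $\delta$ for small $c$.

**Case 2: $\chi>\frac1{18}\log\frac1\delta$.** Then $1\le\chi\le|S|\nu/22$ for small $c$. Put

$$\bar m=\lfloor|S|/4\rfloor,\qquad\nu'=\lceil2\chi/\bar m\rceil,\qquad m=\lceil2\chi/\nu'\rceil .$$

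These satisfy $\nu'\le\nu$, $m\le\bar m$ and $2\chi\le m\nu'\le5\chi$.

A given pair is uncovered with probability at most

$$3e^{-\zeta N_T/(2m\nu')}\le3e^{-\zeta/(10\rho^2p)}\le1/4$$

for small $c$. By Markov's inequality, its count $k$ exceeds $2N_T/(m\nu')$ with probability at most $1/4$. So with probability at least $1/2$ it is covered and has $\rho^2pk\le1$.

Conditioning as in Case 1 and applying (4) gives $\mathrm Ef\ge e^{-36}/2=4\zeta$. Since $f\le1$, we get $\Pr(f\ge2\zeta)\ge2\zeta>\delta$. □

### B.2. Proof of Lemma 5

Let $\beta_0=2^{-15}\epsilon^2$. If iteration $i$ violates the inequality in Fact 2, then Lemma 1 with variance bound $1/4$ gives $\beta>\beta_0$ for $\pi^{(i)}$ and $\hat M^{(i)}$.

Apply Lemma 2, with failure probability $\delta/N$, to the $k_1$ trials of each iteration. With probability at least $1-\delta$, in every violating iteration the values $h(P_{sa},\hat P^{(i)}_{sa})$ along the recorded transitions sum to at least

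$$k_1\beta_0/2-\log(N/\delta)\ge k_1\beta_0/4 .$$

Put $x=k_1\beta_0/(24L)$. When (2) also holds, such an iteration satisfies

$$\frac{\det V_{i+1}}{\det V_i}\ge1+\mathrm{tr}\big(V_i^{-1}(V_{i+1}-V_i)\big)\ge1+x.$$

If all $N$ iterations were violating, we would have $N\le\Phi/\log(1+x)\le\Phi(1+1/x)$. This contradicts (1) for large $C$. □

## C. Proofs for Section 6

### C.1. Proof of Lemma 7

Let $\tau$ be the minimum of $H$, $\vartheta$, and the first $t<H$ with $\Sigma_{t+1}>1$. It is a stopping time because $\Sigma_{t+1}$ is $\mathcal F_t$-measurable. Optional stopping and $X_\tau\ge0$ give $\mathrm E[E_0]\le\mathrm E\,e^{\Sigma_\tau-\lambda G_\tau}$. We claim that

$$e^{\Sigma_\tau-\lambda G_\tau}\le e^{-\lambda G}+\lambda\frac{(H-\vartheta)_+}H+5(1-e^{-\Sigma_H}).$$

If $\Sigma_H>1$, the left side is at most $e$, which is less than $5(1-e^{-1})$. If $\Sigma_H\le1$, then $\tau=\min\{H,\vartheta\}$. The claim then follows from $G-G_\tau\le(H-\vartheta)_+/H$ and $e^{\Sigma_H}-1\le e(1-e^{-\Sigma_H})$.

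Write $U=U_M(\pi_T)$ and $\gamma=\mathrm E(H-\vartheta)_+/H$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathrm Ee^{-\lambda G}\le e^{-\lambda U}(1+\lambda^2v)$. Using Jensen's inequality and $e^{\lambda U}\le3$,

$$e^{-\lambda\mathrm E[G_0+X_0]}\le\mathrm E[E_0]\le e^{-\lambda U}\big(1+\lambda^2v+3\lambda\gamma+15\psi(b)\big).$$

Take logarithms and use $\log(1+x)\le x$. □

In the next two proofs we set

$$\lambda=\frac\epsilon{4(v+\epsilon)},\qquad\eta=\frac{\lambda\epsilon}{60}.$$

Then $\lambda v\le\epsilon/4$, $15\eta/\lambda=\epsilon/4$ and $2/\eta=480(v+\epsilon)/\epsilon^2$.

### C.2. Proof of Theorem 8

**Step 1: values for a given penalty vector.** Let $J=\min\{H,\lceil256/\epsilon^2\rceil\}$ and $q=J/H$. Consider an independent clock that starts at $j_0=J$. At each transition it decreases by one with probability $q$, until it reaches zero at time $\vartheta$.

The time $\vartheta$ has mean $H$ and variance $H^2(1-q)/J$. Also, $j_H$ is distributed as $(J-\mathrm{Binomial}(H,q))_+$. Hence

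$$\max\Big\{\frac{\mathrm E(H-\vartheta)_+}H,\ \frac{\mathrm Ej_H}J\Big\}\le\sqrt{\frac{1-q}J}\le\frac\epsilon{16}.\tag{5}$$

For $b\in[0,\infty]^{\mathcal U}$, consider the equations $Z_0\equiv1$ and, for $1\le j\le J$,

$$Y_j=e^{-\lambda r}\big(qZ_{j-1}+(1-q)Z_j\big),\qquad Z_j(s)=\min\Big\{1,\ \min_{u:\,s_u=s,\ b_u<\infty}e^{b_u}P_uY_j\Big\}.\tag{6}$$

The associated update is continuous and preserves the box $e^{-\lambda j/J}\le Z_j\le1$. Indeed, on this box convexity gives $Y_j\ge e^{-\lambda/H}e^{-\lambda(j-q)/J}=e^{-\lambda j/J}$. So (6) has a solution in the box. Fix one for each $b$, independently of the data, and denote it by $Z^b,Y^b$. Let $W_j=-\lambda^{-1}\log Z^b_j\in[0,j/J]$.

By (6), Lemma 7 applies to $X_t=W_{j_t}(s_t)$. With (5), it gives

$$\mathrm E[G_0+W_J(s_0)]\ge U_M(\pi_T)-\frac\epsilon4-\frac{3\epsilon}{16}-\frac{15\psi(b)}\lambda.\tag{7}$$

**Step 2: attaining these values in the model.** Call $u$ *violated at $b$* if $b_u<\infty$ and $u$ fails the test $(Y_j^b,b_u)$ for some $j$. Suppose no rule is violated at $b$, and let $\hat M$ be admissible.

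If $Z_j(s)<1$, let $u$ attain the minimum in (6). Since $u$ does not fail, some demonstrated action $a$ satisfies

$$\hat P_{sa}\log Y_j<b_u+\log P_uY_j=\log Z_j(s).$$

By concavity of the logarithm,

$$W_j(s)\le\hat P_{sa}\big(r+qW_{j-1}+(1-q)W_j\big).$$

If $Z_j(s)=1$, every action satisfies this last inequality.

Consider the policy that simulates the clock, takes these actions, and acts arbitrarily once the clock reaches zero. Under this policy, $G_t+W_{j_t}(s_t)$ is a submartingale in $\hat M$. Therefore $\mathrm E[G_0+W_J(s_0)]\le U^*_{\hat M}+\mathrm Ej_H/J$. By (5) and (7),

$$U^*_{\hat M}\ge U_M(\pi_T)-\epsilon/2-15\psi(b)/\lambda .$$

It remains to find a vector $b$ with $\psi(b)\le2\eta$ at which no rule is violated.

**Step 3: a finite family of events.** Let $Q=\lceil K/\eta\rceil$, and let $n_u$ be the number of uses of $u$ in one demonstration. With the convention $\infty\cdot0=0$, the map $x\mapsto\mathrm Ee^{-xn_u}$ is continuous on $[0,\infty]$. So we can choose

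$$0=b_u(0)<b_u(1)<\dots<b_u(Q)=\infty$$

such that it decreases by at most $1/Q$ between consecutive points. For $\ell\in\{0,\dots,Q\}^{\mathcal U}$, write $b(\ell)=(b_u(\ell_u))_u$. Since $|\prod x_u-\prod y_u|\le\sum|x_u-y_u|$ for numbers in $[0,1]$,

$$\psi(b(\ell'))\le\psi(b(\ell))+\eta\quad\text{whenever }\ell'-\ell\in\{0,1\}^{\mathcal U}.\tag{8}$$

A *witness* consists of a base point $\ell\in\{0,\dots,Q-1\}^{\mathcal U}$, an ordering of $\mathcal U$, and indices $i_u\in\{0,\dots,K\}$ and $j_u\in\{1,\dots,J\}$ for each $u$. Let $\ell^{[i]}$ be $\ell$ with its first $i$ coordinates, in this ordering, increased by one. The witness *occurs* if every $u$ with $\ell_u\ge1$ fails the test

$$\big(Y_{j_u}^{b(\ell^{[i_u]})},\ b_u(\ell_u)\big).$$

These tests do not depend on the data. By Lemma 6, a witness occurs with probability at most $e^{-N_T\psi(b(\ell))/2}$. Since $Q\le301K/\epsilon^2$ and $J\le257/\epsilon^2$, the number of witnesses is at most

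$$Q^KK!\,((K+1)J)^K\le(20K/\epsilon)^{4K}.$$

So with probability at least $1-\delta$, every witness that occurs has $\psi(b(\ell))\le\eta$. Fix demonstrations and lists for which this holds.

**Step 4: the fixed point.** For $x\in[0,Q]^{\mathcal U}$, consider the random rounding $(\lfloor x_u+\omega\rfloor)_u$, where a single $\omega$ is uniform on $[0,1)$. Let $p_u(x)$ be the probability, over $\omega$, that $u$ is violated at the corresponding penalty vector. This function is continuous, because the roundings of $x$ and $x'$ differ with probability at most $\|x-x'\|_1$.

By Brouwer's theorem, the map that sends each $x_u$ to $x_u+p_u(x)-\frac1{2K}$, clipped to $[0,Q]$, has a fixed point $x$. No coordinate of $x$ equals $Q$, since there $b_u=\infty$ and $p_u=0$. Hence $p_u(x)\le\frac1{2K}$ for all $u$, with equality when $x_u>0$.

Let $\ell=\lfloor x\rfloor$, and order the rules by decreasing fractional part of $x_u$. Every rounding of $x$ is one of the $\ell^{[i]}$. A rule with $\ell_u\ge1$ has $p_u(x)>0$, so it is violated at some $b(\ell^{[i_u]})$. It still fails the corresponding test when its penalty is lowered to $b_u(\ell_u)$. Thus a witness with base point $\ell$ occurs, and $\psi(b(\ell))\le\eta$.

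Finally, $\sum_up_u(x)\le1/2$, so some rounding of $x$ has no violated rule. By (8), its penalty vector has $\psi\le2\eta$. □

### C.3. Proof of Theorem 9

Take the rules to be the state-action pairs, and let $J=\lceil32/\epsilon\rceil$.

**Step 1: a random time shift.** If $J>H$, let $\xi=0$. Otherwise define $\xi\in\{-H,\dots,H-1\}$ by

$$\Pr(\xi=x)=\frac1{2H}\Big|\sum_{j=1}^Jc_je^{\mathrm i\pi jx/H}\Big|^2,\qquad c_j=\sqrt{\tfrac2{J+1}}\,\sin\tfrac{\pi j}{J+1}.$$

By orthogonality, these probabilities sum to $\sum_j c_j^2=1$, and

$$\mathrm E\cos(\pi\xi/H)=\sum_{j<J}c_jc_{j+1}=\cos\tfrac\pi{J+1}.$$

The inequalities $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$ on $[-\pi,\pi]$ now give $\mathrm E|\xi|\le2H/J$.

**Step 2: a small family of certificates.** Let $\hat M$ be any model. Let $\hat V_\tau(s)$ be the largest expected sum of $r$ over the next $\tau$ states, starting from $s$ in $\hat M$. Then $0\le\hat V_{\tau+1}-\hat V_\tau\le1/H$, and $\hat P_{sa}(r+\hat V_\tau)\le\hat V_{\tau+1}(s)$ for all pairs.

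Put $\varphi_\tau=\hat V_{|\tau|}$ for $|\tau|\le H$, and extend it with period $2H$. The inequality $\hat P_{sa}(r+\varphi_\tau)\le\varphi_{\tau+1}(s)$ holds for $0\le\tau<H$. It holds with additive error $2/H$ for every integer $\tau$. So $\tilde V_\tau=\mathrm E\varphi_{\tau+\xi}$ satisfies $0\le\tilde V_\tau\le\hat V_H\le1$ and

$$\hat P_{sa}(r+\tilde V_\tau)\le\tilde V_{\tau+1}(s)+\gamma_\tau,\qquad\gamma_\tau=\tfrac2H\Pr\big(\tau+\xi\notin\{0,\dots,H-1\}\big).$$

The numbers $\gamma_\tau$ do not depend on the model, and $\sum_{\tau=0}^{H-1}\gamma_\tau=2\,\mathrm E|\xi|/H\le\epsilon/8$.

The array $(\tilde V_\tau(s))_{0\le\tau\le H,\,s\in S}$ lies in a fixed linear space of dimension at most $D=2|S|\min\{H,J\}$. For $J>H$, this follows by counting entries. For $J\le H$, each map $\tau\mapsto\tilde V_\tau(s)$ is a trigonometric polynomial of degree less than $J$, because the law of $\xi$ is one.

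Let $\omega=\epsilon/(24H)$. By the volume bound, the $[0,1]$-valued arrays in this space contain an $\omega$-net, in the maximum norm, of size at most $(3/\omega)^D$. To each net point $F$ associate

$$W_\tau=F_\tau+\sum_{0\le\tau'<\tau}(\gamma_{\tau'}+2\omega)\ \ge0.$$

Call the resulting deterministic family $\mathcal W$. Choosing $F$ within $\omega$ of $\tilde V$ shows that every model has some $W\in\mathcal W$ with $W_H\le\hat V_H+\epsilon/4$ and

$$\hat P_{sa}(r+W_\tau)\le W_{\tau+1}(s)\quad\text{for all }(s,a)\text{ and }0\le\tau<H.\tag{9}$$

**Step 3: testing the certificates.** Fix $W\in\mathcal W$, and define

$$f_{s,\tau}(s')=\exp\big(-\lambda[r(s')+W_\tau(s')-W_{\tau+1}(s)]\big).$$

For $u=(s,a)$, let $f_u$ minimize $P_{sa}f$ among $1,f_{s,0},\dots,f_{s,H-1}$. Put $b_u=-\log P_{sa}f_u\ge0$.

If (9) holds for some admissible model, then $\hat P_{sa'}\log f_u\ge0=b_u+\log P_uf_u$ for every action $a'$ at $s$. Hence every rule fails its test. By Lemma 6, this has probability at most $e^{-N_T\psi(b)/2}$. A union bound over $\mathcal W$ shows that, with probability at least $1-\delta$, every $W$ that satisfies (9) for an admissible model has $\psi(b)\le\eta$.

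By construction, $e^{b_u}P_{sa}f_{s,\tau}\ge1$ for all $\tau$. So Lemma 7 applies with $X_t=W_{H-t}(s_t)$ and $\vartheta=H$. For any admissible model and its certificate $W$,

$$U^*_{\hat M}\ge\mathrm E[G_0+W_H(s_0)]-\frac\epsilon4\ge U_M(\pi_T)-\frac{3\epsilon}4.\qquad\square$$

### C.4. Proof of Proposition 11

The states are a start, a success and a failure, and only the success is rewarded. Utility is then half the probability of success. Split the actions into $8n^2$ pairs. Independently in each pair, a uniformly random member is *good* and succeeds with probability $3/4$. The other succeeds with probability $1/4$.

Both teachers choose a uniformly random pair. One takes its good member and the other its bad member. The demonstrated actions are therefore uniform and independent of which actions are good.

With probability at least $15/16$, no pair appears twice. In that case every action has posterior probability at most $3/4$ of being good, and so has posterior success probability at most $5/8$. The expected utility gap is at least

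$$\tfrac12\cdot\tfrac{15}{16}\cdot\big(\tfrac34-\tfrac58\big)>\tfrac1{20}.$$

Some fixed choice of the good actions has at least this gap. □

## D. Proofs for Section 7

### D.1. Proof of Lemma 12

Let $\Theta=[A\;B]/\kappa$, so that $s'=\Theta z+w$. The corresponding estimate satisfies $(\hat\Theta_i-\Theta)V_i=\sum wz^\top-\Theta$.

We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable vectors $z_t$, conditionally $\sigma$-sub-Gaussian scalars $e_t$, and $V=I+\sum z_tz_t^\top$, it states that with probability at least $1-\delta'$, at all times,

$$\Big\|V^{-1/2}\sum e_tz_t\Big\|_2^2\le\sigma^2\big(\log\det V+2\log\tfrac1{\delta'}\big).$$

Apply it with $e_t=y^\top w_t$ and $\delta'=5^{-n_S}\delta$, for each $y$ in a $1/2$-net of the unit sphere of size at most $5^{n_S}$. An operator norm is at most twice the corresponding maximum over the net. So with probability at least $1-\delta$, for all $i\le N$,

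$$\|(\hat\Theta_i-\Theta)V_i^{1/2}\|_{\rm op}^2\le8\sigma^2\big(\Phi+2n_S\log5+2\log\tfrac1\delta\big)+2\|\Theta\|_{\rm op}^2\le48\sigma^2L .$$

Two Gaussians with covariance $\sigma^2I$ whose means are at distance $x$ have $h=1-e^{-x^2/(8\sigma^2)}\le x^2/(8\sigma^2)$. This gives (2). □

### D.2. Proof of Lemma 13

Let $V^{[j]}=I+\sum zz^\top$, summed over the first $j$ demonstrations. Along demonstration $j$, let

$$Y_j=\min\Big\{1,\sum_{t<H}z_t^\top(V^{[j-1]})^{-1}z_t\Big\}.$$

Its conditional mean is $g(V^{[j-1]})$. We have $\min\{1,x\}\le2\log(1+x)$ for $x\ge0$, and $\det(I+X)\ge1+\mathrm{tr}X$ for $X\succeq0$. Therefore

$$\sum_jY_j\le2\log\det V^{[N_T]}\le2\Phi .$$

By Lemma 2, $\sum_jg(V^{[j-1]})\le4\Phi+2\log\frac1\delta$ with probability at least $1-\delta$. Each of the $N_T$ terms is at least $g(V_i)$, because $V^{[j-1]}\preceq V_i$. □
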